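# A Two-Sided Spectral Law for the Bias of Consensus Under Time-Varying Delays on Symmetric Networks with Comparable Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—When link delays vary in time, linear consensus iterations still reach agreement, but on a weighted mean whose weights depend on the delays. This article determines, network by network, how far these weights can be from uniform. The weight matrix is assumed symmetric with positive diagonal, and the gains of the nodes (the total weights they give to their neighbors) are assumed to lie within a fixed ratio. Let $\kappa$ be the largest gain times the delay bound. Up to constants depending only on that ratio, the worst-case squared Hellinger distance from uniform weights is the minimum, over node sets $\Omega$, of the fraction of nodes outside $\Omega$ plus $\kappa^2\mathcal N(\Omega)$. Here $\mathcal N(\Omega)$ counts the octaves of the Laplacian spectrum, each weighted by how widely its eigenvectors spread over $\Omega$. A necessary and sufficient condition for the worst-case averaging error to vanish follows. On vertex-transitive networks with $N$ occupied octaves, the worst-case error for data in $[0,1]$ is $\Theta(\min\{1,\kappa\sqrt N\})$. If in addition $\kappa\le1/8$ and $\kappa^2N$ is large, the smallest group to which delays can give nine tenths of the weight is a fraction $\exp(-\Theta(\kappa^2N))$ of the network.

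## 1. INTRODUCTION

Agents that act on a consensus value need to know when to stop iterating and how accurate the value is. Prakash, Talukdar, Attree, Yadav and Salapaka [1] used maximum and minimum consensus to stop in finite time under bounded delays. For fixed delays they also bounded the distance of the output from the average. For time-varying delays they obtained agreement only, and observed that the agreed value depends on the delays. In their five node simulation the agents stop at $261.1$, while the average is $400$. A tighter stopping tolerance does not remove this error. This raises the question of which networks and gains keep the agreed value near the average under every admissible sequence of delays.

Convergence under bounded delays is classical [2], [3], and rates are given in [4], [5]. The exact average can be retained under other update rules. Ratio consensus [6] does so when each packet is counted exactly once, and the protocol of [7] does so by delaying both ends of a link equally. For random updates, the mean square deviation of the limit is studied in [8], [9]. None of these gives the worst-case bias of the basic delayed iteration on a given network.

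The closest earlier results come from stochastic control. Gurel-Gurevich, Peres and Zeitouni [10] showed that controlling the speed of a walk on $\mathbb Z$ changes the exponent of its probability of ending at the origin. Armstrong and Zeitouni [11] identified such exponents for martingales in $\mathbb R^d$, and Fabes and Kenig [12] constructed diffusions with singular transition laws. These results rest on Euclidean scaling, which a general network lacks.

*Contributions:* For every symmetric network with comparable gains, the worst-case Hellinger distortion of the weights is determined up to constants (Theorem 3.1). This gives an exact criterion for the averaging error to vanish (Corollary 3.1). On transitive networks, the order of the error itself is found (Theorem 4.1). For $\kappa\le 1/8$ and large $\kappa^2N$, so is the logarithmic size of the smallest group that can dominate the outcome (Theorem 4.2). The governing quantity is the number of time scales in the spectrum, and a network with a very small spectral gap can still be accurate. To the author's knowledge, matching bounds for individual networks were not previously available.

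The idea of steering a walk one time scale after another is taken from [10], [12]. The addition of squared contributions across scales parallels Kakutani's theorem on product measures [13]. The proofs also use Stein's maximal inequality [14] and the spectral embedding of a transitive graph, as in [15].

Section 2 sets out the model. Section 3 gives the main theorem, and Section 4 treats transitive networks. Examples and consequences for termination appear in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

## 2. THE DELAYED PROTOCOL: BACKGROUND, DEFINITIONS AND ASSUMPTIONS

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $P=[p_{il}]$ be a stochastic matrix. The following notation is used.

- *Averages and norms:* $\pi(S)=|S|/n$, $\langle f,g\rangle=\frac1n\sum_i f_ig_i$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\langle|f|,1\rangle$. Inequalities, maxima and scalar functions act on vectors entrywise.
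- *Laplacian:* $L=I-P$. The off-diagonal part of $P$ is $Q$.
- *Gains:* $b_i=1-p_{ii}$, $b=\max_i b_i$, and $\kappa=b\bar\tau$, where the integer $\bar\tau\ge1$ bounds the delays.
- *Constants:* $c,C$ are positive universal constants and $c_\beta>0$ depends only on $\beta$ below. They may change from line to line.

The assumptions are as follows.

A1. $P$ is symmetric, its diagonal is positive and its graph is connected.

A2. The gains are comparable: $b_i\ge b/\beta$ for all $i$.

A3. The delays are arbitrary integers with $0\le\tau_{il}(k)\le\min\{k,\bar\tau\}$. A choice of all the delays is called a *schedule*.

The restriction $\tau_{il}(k)\le k$ amounts to a constant initial history. The update rule is the time-varying delay model of [1, Appendix B]:

$$x_i(k+1)=p_{ii}x_i(k)+\sum_{l\ne i}p_{il}\,x_l(k-\tau_{il}(k)).\tag{1}$$

**Theorem 2.1.** ([2], [3]) *Under A1 and A3, all states in (1) converge to a common limit $\alpha$.*

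The limit is linear and monotone in $x(0)$. Thus $\alpha=\langle h,x(0)\rangle$ for a vector $h\ge0$ with $\langle h,1\rangle=1$, called the *influence vector* of the schedule. Without delays, $h=1$.

**Definition 1.** *(Bias) With suprema taken over all schedules, let*

$$H=\sup\|\sqrt h-1\|^2,\qquad \mathrm{Err}=\sup\max_{x(0)\in[0,1]^n}|\alpha-\langle x(0),1\rangle|=\sup\tfrac12\|h-1\|_1 .$$

Writing $h-1=(\sqrt h-1)(\sqrt h+1)$ gives

$$\tfrac12H\le \mathrm{Err}\le\sqrt H,\qquad(\sqrt h-1)^2\le\min\{|h-1|^2,|h-1|\}\le6(\sqrt h-1)^2.\tag{2}$$

The eigenvalues of $L$ lie in $[0,2b]$. Its quadratic form is

$$\mathcal E(v)=\langle v,Lv\rangle=\frac1{2n}\sum_{i,l}p_{il}(v_i-v_l)^2.$$

**Definition 2.** *(Octaves) For $j\ge0$ put $\lambda_j=2^{1-j}b$. Let $\Pi_j$ be the spectral projection of $L$ for the octave $(\lambda_j/2,\lambda_j]$, and let $N$ be the number of nonzero $\Pi_j$. For $\Omega\subseteq V$ and $a>0$, let*

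$$d_j(\Omega)=\max_{S\subseteq\Omega}\|\Pi_j1_S\|^2,\qquad\mathcal N(\Omega)=\sum_jd_j(\Omega),\qquad\Psi(a)=\min_{\Omega\subseteq V}\big\{\pi(\Omega^c)+a^2\mathcal N(\Omega)\big\}.$$

Splitting $\Omega$ according to the sign of $v$ shows that

$$\|1_\Omega v\|_1\le2\sqrt{d_j(\Omega)}\,\|v\|\quad\text{for all $v$ in the range of }\Pi_j.\tag{3}$$

Thus $d_j(\Omega)$ measures how widely vectors of octave $j$ can spread over $\Omega$. Replacing $L$ by a positive multiple of itself does not change $\mathcal N$.

If $\pi(\Omega)\ge1/2$, a set $S\subseteq\Omega$ of size $\lfloor n/2\rfloor$ gives $\mathcal N(\Omega)\ge\pi(S)(1-\pi(S))\ge2/9$. Hence

$$\min\{1/2,\;2a^2/9\}\le\Psi(a)\le1.\tag{4}$$

## 3. BIAS OF THE CONSENSUS VALUE

The influence vector is first expressed through a backward recursion. Matching upper and lower bounds are then stated and combined.

### A. Backward Representation

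**Lemma 3.1.** *(a) Suppose a schedule has no delays from step $T$ on. There are nonnegative vectors $g_r,e_r$ and $h_r=g_r+e_r$, for $r\ge0$, such that $h_0=h$, $(g_r,e_r)=(1,0)$ for $r\ge T$, and*

$$h_{r-1}=Ph_r+Le_r,\qquad e_r\le Q\sum_{s=1}^{\bar\tau}g_{r+s}.\tag{5}$$

*In particular,*

$$h_r=1+\sum_{s\ge1}LP^{s-1}e_{r+s}.\tag{6}$$

*(b) Conversely, let $a_r\ge0$ be vectors that vanish for $r\le\bar\tau$ and for all large $r$. Define $e_r=\sum_{s=1}^{\bar\tau}a_{r+s}$, define $h_r$ by (6), and put $g_r=h_r-e_r$. If $a_r\le Qg_r$ on the support of $a_r$ for every $r$, then $h_0$ is a convex combination of influence vectors.*

*Proof.* (a) Here $\alpha=\langle x(T),1\rangle$. Start a walk at a uniform node at time $T$. From $(i,k+1)$ it moves to $(i,k)$ with probability $p_{ii}$, and to $(l,k-\tau_{il}(k))$ with probability $p_{il}$. By (1), its node at time $0$ has law $h/n$.

Let $(g_r)_i/n$ be the probability of visiting $(i,r)$. Let $h_r/n$ be the law of the first node visited at a time at most $r$. Then $e_r=h_r-g_r$ accounts for the moves that skip time $r$. These moves use $Q$ and start at times $r+1,\dots,r+\bar\tau$. Also $h_{r-1}=Pg_r+e_r$. This proves (5).

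(b) At step $r-1$, delay all links out of node $l$ by $\bar\tau$ with probability $(a_r)_l/(Qg_r)_l$, read as $0$ when $(a_r)_l=0$. Use no other delays, and make the choices independently. Downward induction on $r$ shows that the vectors of part (a), averaged over this random schedule, are the prescribed ones. □

### B. Matching Bounds

**Lemma 3.2.** *Assume A1, A3 and $\kappa\le1/8$. For every schedule and every vector $f$ with $|f|\le1$,*

$$\langle h-1,f\rangle\le C\big(\Psi(\kappa)+\sqrt{\Psi(\kappa)}\,\|f\|\big).$$

*Proof.* The proof is in Appendix A. □

Lemma 3.2 says that a set of nodes can be left out of the octave count at a cost proportional to its size, however many time scales it contains.

For $\delta>0$, define the convex function $\varphi_\delta(v)=v^2$ for $|v|\le\delta$ and $\varphi_\delta(v)=2\delta|v|-\delta^2$ otherwise.

**Lemma 3.3.** *Assume A1–A3, $\kappa\le1/8$ and $\kappa\le\delta\le1$. Then, with the supremum taken over schedules,*

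$$\sup\,\langle\varphi_\delta(h-1),1\rangle\ge c_\beta\,\delta^2\,\Psi(\kappa/\delta).$$

*Proof.* The proof is in Appendix B. □

Lemma 3.3 says that the contributions of different octaves can be accumulated by one schedule.

**Theorem 3.1.** *Under A1–A3, for every $n$ and $\bar\tau$,*

$$c_\beta\Psi(\kappa)\le H\le C\Psi(\kappa).$$

*Consequently $c_\beta\Psi(\kappa)\le\mathrm{Err}\le C\sqrt{\Psi(\kappa)}$. The upper bounds do not require A2.*

*Proof.* Suppose $\kappa\le1/8$. Given a schedule, let $f$ be $h-1$ clipped to $[-1,1]$, and put $D=\langle h-1,f\rangle$. Then $\|f\|^2\le D$, so Lemma 3.2 gives $D\le C(\Psi(\kappa)+\sqrt{\Psi(\kappa)D})$. Hence $D\le C\Psi(\kappa)$, and (2) gives the upper bound. The lower bound is Lemma 3.3 with $\delta=1$, since $\varphi_1(h-1)\le12(\sqrt h-1)^2$.

Suppose $\kappa>1/8$. By (4) and $H\le2$, it suffices to show $H\ge c_\beta$. If $b\le1/8$, apply the first case with the smaller delay bound $\lfloor1/(8b)\rfloor$, and use (4).

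If $b>1/8$, delay the links out of a set $S$ by one step, at step $k=1$ only. Then $h=1+La$, where $a_i=b_i1_S(i)$, so

$$\langle h-1,1_S\rangle=\frac1n\sum_{i\in S}b_i\sum_{l\notin S}p_{il}.$$

For a uniformly random $S$ this has mean at least $b^2/(4\beta^2)$. Therefore $H\ge\mathrm{Err}^2\ge c_\beta$. The bounds on $\mathrm{Err}$ follow from (2). □

**Corollary 3.1.** *Consider any sequence of networks and delay bounds satisfying A1–A3 with a common $\beta$. Then $\mathrm{Err}\to0$ if and only if there are node sets $\Omega$ with $\pi(\Omega)\to1$ and $\kappa^2\mathcal N(\Omega)\to0$.*

*Proof.* Both conditions are equivalent to $\Psi(\kappa)\to0$. □

## 4. TRANSITIVE NETWORKS AND CONCENTRATION OF INFLUENCE

Call $P$ *transitive* if the node permutations that preserve $P$ act transitively on $V$. Then A2 holds with $\beta=1$. Every spectral projection of $L$ has constant diagonal, so its range, if nonzero, carries a centered Gaussian vector with variance one at each node.

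**Theorem 4.1.** *Assume A1 and A3, and let $P$ be transitive. Then*

$$c\min\{1,\kappa\sqrt N\}\le\mathrm{Err}\le C\min\{1,\kappa\sqrt N\}.$$

*Proof.* Let $\phi$ be such a Gaussian vector in the range of $\Pi_j\ne0$. Taking expectations in (3) gives $d_j(\Omega)\ge c\,\pi(\Omega)^2$. Also $d_j(\Omega)\le1$. Hence $\Psi(a)$ is within universal factors of $\min\{1,a^2N\}$.

Theorem 3.1 now gives the upper bound, and the lower bound for $\kappa>1/8$. For $\kappa\le1/8$, use Lemma 3.3 with $\delta=\min\{1,\kappa\sqrt N\}$, together with $\varphi_\delta(v)\le2\delta|v|$. □

The next two lemmas describe the regime in which $\kappa^2N$ is large.

**Lemma 4.1.** *Assume A1, A3 and $\kappa\le1/8$. Every schedule satisfies $\|h\|^2\le\exp(C\kappa^2N)$.*

*Proof.* The proof is in Appendix C. □

**Lemma 4.2.** *Assume A1, A3 and $\kappa\le1$, and let $P$ be transitive. There are a set $S$ and a schedule such that*

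$$\pi(S)\le3\exp(-c\kappa^2N),\qquad\langle h,1_S\rangle\ge1-\frac{C}{\kappa^2N}.$$

*Proof.* The proof is in Appendix C. □

For example, take an undirected ring with self-weights $1/2$ and equal edge weights. Lemma 4.2 gives a schedule with delays of at most one step under which $O(n^{1-c})$ nodes carry all but $O(1/\log n)$ of the weight. Every agent follows the protocol and no message is altered.

**Theorem 4.2.** *Assume A1 and A3. Let $P$ be transitive, let $\kappa\le1/8$, and let $\kappa^2N$ exceed a sufficiently large universal constant. Let $\pi_*$ be the least $\pi(S)$ for which some schedule gives $\langle h,1_S\rangle\ge9/10$. Then*

$$\exp(-C\kappa^2N)\le\pi_*\le\exp(-c\kappa^2N).$$

*Proof.* The left inequality follows from $\langle h,1_S\rangle^2\le\|h\|^2\pi(S)$ and Lemma 4.1. The right inequality follows from Lemma 4.2. □

## 5. RESULTS AND DISCUSSION

### A. Standard Topologies

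Table I applies Theorem 4.1 to four families with equal edge weights. Two cliques joined by a perfect matching have only the nonzero eigenvalues $4b/n$, $b$ and $b+4b/n$. The $d$-dimensional hypercube has eigenvalues $2bk/d$, for $0\le k\le d$. On the ring, consecutive distinct nonzero eigenvalues have ratio at most $4$.

Table I: Orders of magnitude for large $n$.

| Network | Spectral gap divided by $b$ | $N$ | $\mathrm{Err}$ |
|---|---|---|---|
| Transitive expander | $1$ | $1$ | $\min\{1,\kappa\}$ |
| Two matched cliques | $1/n$ | $1$ | $\min\{1,\kappa\}$ |
| Hypercube | $1/\log n$ | $\log\log n$ | $\min\{1,\kappa\sqrt{\log\log n}\}$ |
| Ring | $1/n^2$ | $\log n$ | $\min\{1,\kappa\sqrt{\log n}\}$ |

The matched cliques mix far more slowly than the hypercube, yet they tolerate delays better. Theorem 3.1 also covers irregular networks, as the next result illustrates.

**Corollary 5.1.** *For each $d\ge2$ there is $c_d>0$ with the following property. Fix any $0<\epsilon<1/d$. Let $P=I-\epsilon L_G$, where $L_G$ is the Laplacian of a connected planar graph with degrees at most $d$. Under A3, $\mathrm{Err}\ge c_d$ whenever $n\ge n_0(\epsilon,d)$.*

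*Proof.* A2 holds with $\beta=d$, and $\kappa\ge\epsilon$. By Theorem 3.1, it suffices to show that $\mathcal N(\Omega)\to\infty$, uniformly over the graphs and over sets with $\pi(\Omega)\ge1/2$.

Fix $j_0$. By [16], for each $\theta>0$ there is $s$ such that deleting at most $\theta n$ nodes from a planar graph leaves components of size at most $s$. Let $\xi$ assign independent uniform signs to these components and to the deleted nodes. Then $\langle\xi,L_G\xi\rangle\le4d\theta$. For small $\theta$, the part of $\xi$ in the octaves $j<j_0$ therefore has squared norm at most $1/32$.

For an integer $R$, cut a spanning tree into at most $n/R+1$ subtrees of size at most $dR$. A tree on $m\ge2$ nodes has spectral gap at least $m^{-2}$. By the min–max principle, at most $n/R+1$ eigenvalues of $L_G$ lie below $(dR)^{-2}$. The covariance matrix of $\xi$ has norm at most $s$, so the corresponding part of $\xi$ has expected squared norm at most $s(1/R+1/n)$. This is at most $1/32$ for large $R$ and $n$.

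Thus there are $j_1=j_1(j_0,d)$ and a realization $\xi$ with $\|\xi-\Pi\xi\|\le1/4$, where $\Pi=\sum_{j=j_0}^{j_1}\Pi_j$. Since $\langle\xi1_\Omega,\xi\rangle\ge1/2$, it follows that $\|\Pi(\xi1_\Omega)\|\ge1/4$. The vector $\xi1_\Omega$ is a difference of two indicators, so $\sum_{j=j_0}^{j_1}d_j(\Omega)\ge1/64$. For large $n$, this can be repeated on any prescribed number of disjoint ranges of octaves. □

So on large planar networks of bounded degree, no fixed edge weight, however small, brings the worst-case error below $c_d$.

### B. Consequences for Finite-Time Termination

Suppose the agents stop at a time $k$ when all values held during $k-\bar\tau,\dots,k$ lie in an interval of length $\rho$. The limit $\alpha$ lies in the same interval [1, Lemma B.1]. For data in $[0,1]$, the worst-case distance of the outputs from the average is therefore within $\rho$ of $\mathrm{Err}$.

Accuracy must consequently be obtained through the gain. On a transitive network, a sufficiently small target error $\epsilon$ is met by $\rho=\epsilon/2$ and $b\le c\epsilon/(\bar\tau\sqrt N)$. No $\rho\le\epsilon$ meets it if $b\ge C\epsilon/(\bar\tau\sqrt N)$.

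## 6. CONCLUSION

For symmetric networks with comparable gains, the worst-case Hellinger distortion caused by time-varying delays has been determined up to constants. This yields an exact criterion for the averaging error to vanish. On transitive networks it also yields the order of that error.

On general networks, $\mathrm{Err}$ is located only between constant multiples of $\Psi(\kappa)$ and $\sqrt{\Psi(\kappa)}$. Nonsymmetric weights are not covered. The lower bounds concern iteration (1), and do not apply to protocols that conserve the sum by other means.

## APPENDIX A
## PROOF OF LEMMA 3.2

Since $b\le\kappa\le1/8$, the eigenvalues of $P$ lie in $[3/4,1]$. Fix $\Omega$ attaining $\Psi(\kappa)$, and write $\mathcal N=\mathcal N(\Omega)$.

### A. A Trajectory That Dominates All Schedules

The matrix $\tilde Q=bI-L$ is nonnegative, has row sums $b$ and commutes with $L$. Put $u(k)=f$ for $k\le0$. For $k\ge0$ define

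$$y(k)=\max_{0\le s\le\bar\tau}u(k-s)-u(k),\qquad m(k)=\tilde Qy(k),\qquad u(k+1)=Pu(k)+m(k).$$

Equivalently, $u(k+1)=(1-b)u(k)+\tilde Q\max_su(k-s)$. Induction gives $|u(k)|\le1$. It also gives $x(k)\le u(k)$ for every schedule when $x(0)=f$. Since $m(k)\ge0$ and $P$ preserves averages,

$$\langle h-1,f\rangle\le\eta:=\sum_{k\ge0}\langle m(k),1\rangle\le2.$$

### B. Energy Estimates

Put $W=\|f\|^2+2\eta$. Because $P-P^2$ is positive semidefinite,

$$\|u(k+1)\|^2=\|Pu(k)\|^2+\langle m(k),Pu(k)+u(k+1)\rangle\le\|u(k)\|^2-\mathcal E(u(k))+2\langle m(k),1\rangle.$$

Hence $\sum_{k\ge0}\mathcal E(u(k))\le W$.

For a sequence of vectors let $|v|_{\mathcal E}^2=\sum_{k=0}^T\mathcal E(v(k))$, initially with $T$ finite. Let $t(k)=k+1/b$, so that $t(k+r)\le\frac98t(k)$ for $k\ge0$ and $r\le\bar\tau$. Let $w(k)=u(k+1)-u(k)$. This vanishes for $k<0$ and equals $m(k)-Lu(k)$ for $k\ge0$.

Since $y(k)$ is a maximum of partial sums of the vectors $-w(k-r)$,

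$$y_i(k)\le\sum_{r=1}^{\bar\tau}|w_i(k-r)|,\qquad|y_i(k)-y_l(k)|\le\sum_{r=1}^{\bar\tau}|w_i(k-r)-w_l(k-r)|.\tag{7}$$

The second bound and Minkowski's inequality give

$$|tm|_{\mathcal E}\le b|ty|_{\mathcal E}\le\tfrac98\kappa|tw|_{\mathcal E}.\tag{8}$$

The sequence $U(k)=t(k)u(k)$ satisfies

$$U(0)=f/b,\qquad U(k+1)=PU(k)+Pu(k)+t(k+1)m(k).$$

For each eigenvalue $\mu$ of $L$, the kernel $\mu(1-\mu)^k$ has sum at most $1$ and sum of squares at most $2b$. Apply Young's convolution inequality in each eigenspace, and use $\mathcal E(f)\le2b\|f\|^2$. This gives

$$|tLu|_{\mathcal E}\le2\|f\|+|u|_{\mathcal E}+\tfrac98|tm|_{\mathcal E}\le3\sqrt W+\tfrac98|tm|_{\mathcal E}.$$

Together with (8) and $w=m-Lu$, this yields $|tw|_{\mathcal E}\le3\sqrt W+\frac13|tw|_{\mathcal E}$. Letting $T\to\infty$,

$$|u|_{\mathcal E}+|tLu|_{\mathcal E}\le C\sqrt W,\qquad|tm|_{\mathcal E}\le b|ty|_{\mathcal E}\le C\kappa\sqrt W.\tag{9}$$

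### C. The Contribution of $\Omega$

Let $\Gamma_k$ be scalar functions with $|\Gamma_k(\mu)|\le\min\{1,\mu t(k)\}$ on $[0,2b]$. For any sequence $v$, (3) gives

$$\sum_k\|1_\Omega\Gamma_k(L)v(k)\|_1\le2\sum_j\sqrt{d_j(\Omega)}\sum_k\min\{1,\lambda_jt(k)\}\,\|\Pi_jv(k)\|.$$

Comparison with an integral shows that $\sum_k\min\{\lambda_j,1/(\lambda_jt(k)^2)\}\le2$. Also $\sum_j\lambda_j\|\Pi_jv(k)\|^2\le2\mathcal E(v(k))$. The Cauchy–Schwarz inequality, first in $k$ and then in $j$, yields

$$\sum_k\|1_\Omega\Gamma_k(L)v(k)\|_1\le4\sqrt{\mathcal N}\,|tv|_{\mathcal E}.\tag{10}$$

Let $J_0=\sum_k\langle1_\Omega,m(k)\rangle\le\eta$. Write $m=by-Ly$. Bound the first term by (7). Bound the second by (9) and (10), with $\Gamma_k(\mu)=\mu/(2b)$ and $v=2by$. Since $|w|\le m+|Lu|$,

$$J_0\le\kappa J_0+\kappa\sum_k\|1_\Omega Lu(k)\|_1+C\kappa\sqrt{\mathcal NW}.$$

Next use (10) with $\Gamma_k(\mu)=t(k)\mu/(1+t(k)\mu)$ and $v=u/t+Lu$. By (9), the remaining sum is at most $C\sqrt{\mathcal NW}$. Thus $J_0\le C\kappa\sqrt{\mathcal NW}$.

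Finally, (9) and (10) with $\Gamma_k(\mu)=1-(1-\mu)^{k+1}$ and $v=m$ give

$$J:=\sum_k\langle1_\Omega,P^{k+1}m(k)\rangle\le C\kappa\sqrt{\mathcal NW}.\tag{11}$$

### D. The Remaining Nodes

Let $(X_k)$ be the stationary Markov chain with matrix $P$, and put $Z=\sum_km_{X_{k+1}}(k)$. Then $\mathbb EZ=\eta$ and $\mathbb E[Z;X_0\in\Omega]=J$. By symmetry of $P$,

$$\mathbb EZ^2\le2\sum_k\Big\langle m(k),\sum_{r\le k}P^{k-r}m(r)\Big\rangle=2\sum_k\langle m(k),u(k+1)-P^{k+1}f\rangle\le4\eta.$$

Hence $\eta\le J+2\sqrt{\eta\,\pi(\Omega^c)}$. By (11),

$$\eta\le C\sqrt{\Psi(\kappa)}\,\big(\|f\|+\sqrt\eta\big).$$

Solving for $\eta$ proves the lemma. □

## APPENDIX B
## PROOF OF LEMMA 3.3

Write $\varphi=\varphi_\delta$, and let $D$ be the supremum in the lemma. By convexity, $\langle\varphi(h-1),1\rangle\le D$ also holds when $h$ is a convex combination of influence vectors. It suffices to find a set $\Omega$ with $c_\beta\big(\delta^2\pi(\Omega^c)+\kappa^2\mathcal N(\Omega)\big)\le D$.

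For a vector $v$, let $v^*=\sup_{k\ge0}|P^kv|$. Stein's inequality [14] states that $\|v^*\|\le C\|v\|$ whenever $P$ is symmetric, stochastic and positive semidefinite. These conditions hold here.

### A. One Pulse of Delays

Put

$$\gamma=\frac{\kappa}{16\beta},\qquad t_j=2^{j+1}\Big\lceil\frac1{2b}\Big\rceil,\qquad\bar P=\frac1{\bar\tau}\sum_{s=0}^{\bar\tau-1}P^s.$$

A *pulse on $S$ at scale $j$* is the control of Lemma 3.1(b) given by

$$a_r=(\gamma/\bar\tau)1_S\quad\text{for }t_j+\bar\tau<r\le2t_j+\bar\tau.$$

Its vectors $e_r$ are multiples of $1_S$. The multiples vanish outside $t_j<r\le3t_j$ and form a unimodal sequence in $[0,\gamma]$.

By (6), the pulse adds $\gamma P^{t_j-r}(I-P^{t_j})\bar P1_S$ to $h_r$ for each $r\le t_j$. Its contributions at times $t_j/2$ and $0$ are

$$z_j(S)=\gamma P^{t_j/2}(I-P^{t_j})\bar P1_S,\qquad\Delta_j(S)=P^{t_j/2}z_j(S).$$

In particular $|\Delta_j(S)|\le\gamma\le\delta/16$. For $z\perp1$ define

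$$[z]_j^2=\big\langle z,\big(t_jL+(t_jL)^{-1}\big)z\big\rangle,$$

where the inverse is taken on $1^\perp$.

An eigenvalue $\mu$ in octave $j'$ satisfies $1\le2^{j'-j}\mu t_j\le5/2$ and $\mu\le1/4$. The eigenvalues of $\bar P$ lie in $[3/4,1]$. Evaluating the multipliers on each octave gives universal constants $c_1\le C_1$ such that

$$\|\Delta_j(S)\|^2\ge c_1\gamma^2\|\Pi_j1_S\|^2,\qquad[z_j(S)]_j^2\le C_1\gamma^2\sum_{j'}2^{-|j-j'|}\|\Pi_{j'}1_S\|^2.\tag{12}$$

The second bound uses $e^{-x}\min\{1,x\}^2(x+1/x)\le C\min\{x,1/x\}$.

Set $K=6C_1/c_1$. Call $S$ *balanced at scale $j$* if $[z_j(S)]_j^2\le K\|\Delta_j(S)\|^2$. The empty set is balanced. Fix a universal integer $\ell$ with $2^{\ell/2}\ge16K$.

### B. Greedy Construction

Consider the indices from $0$ to the last occupied octave, and fix one residue class modulo $\ell$. Until part E, all scale indices belong to this class.

Choose sets $S_j$ in decreasing order of $j$, and write $z_j=z_j(S_j)$ and $\Delta_j=\Delta_j(S_j)$. The earlier choices determine

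$$v_j=h_{3t_j}-1=\sum_{j'>j}P^{t_{j'}/2-3t_j}z_{j'},\qquad F_j=P^{3t_j}v_j=\sum_{j'>j}\Delta_{j'}.$$

Define

$$G_j=\big\{i:(v_j^*)_i\le\delta/4\ \text{ and }\ (Qv_j^*)_i\le b_i/4\big\}.$$

Let $S_j$ maximize $\|\Delta_j(S)\|$ among the balanced subsets of $G_j$.

These pulses are feasible. They occupy disjoint time intervals. Summation by parts in (6), using unimodality, shows that pulse $j$ changes each entry of $h_r$ by at most $2\gamma$. Therefore $g_r\ge1-v_j^*-3\gamma$ for $t_j<r\le3t_j$. For $i\in G_j$ this gives

$$(Qg_r)_i\ge b_i(3/4-3\gamma)\ge b_i/2\ge\gamma/\bar\tau.$$

By Lemma 3.1(b), the vector $F=\sum_j\Delta_j$ satisfies $\langle\varphi(F),1\rangle\le D$.

### C. The Contributions Add

Let $R=\sum_j\|\Delta_j\|^2$. Balance gives

$$\sqrt{t_j\mathcal E(v_j)}\le\sqrt K\sum_{j'>j}2^{-(j'-j)/2}\|\Delta_{j'}\|.$$

The differences $j'-j$ are multiples of $\ell$, so Young's inequality gives

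$$\sum_jt_j\mathcal E(F_j)\le\sum_jt_j\mathcal E(v_j)\le4K2^{-\ell}R.\tag{13}$$

Let $U_j=\{|F_j|>\delta/2\}$. Since $\varphi$ is convex, and quadratic on $[-\delta,\delta]$,

$$\varphi(F_j+\Delta_j)\ge\varphi(F_j)+\varphi'(F_j)\Delta_j+\Delta_j^2\,1_{U_j^c}.\tag{14}$$

The function $\varphi'$ is $2$-Lipschitz, and $[\Delta_j]_j\le[z_j]_j$. Hence

$$|\langle\varphi'(F_j),\Delta_j\rangle|\le2\sqrt{t_j\mathcal E(F_j)}\,\sqrt K\,\|\Delta_j\|.$$

By (13), these terms sum to at most $4K2^{-\ell/2}R\le R/4$. The same estimate for $2\langle F_j,\Delta_j\rangle$ shows that $\|F\|^2\le2R$.

On $S_j$ one has $|F_j|\le v_j^*\le\delta/4$. So for $k\le3t_j$,

$$(\delta/4)^2\langle1_{U_j},P^k1_{S_j}\rangle\le\langle F_j,(I-P^k)F_j\rangle\le3t_j\mathcal E(F_j).$$

Also $\Delta_j^2\le\gamma^2(P^{t_j}+P^{2t_j})\bar P1_{S_j}$. It follows that

$$\|1_{U_j}\Delta_j\|^2\le96(\gamma/\delta)^2\,t_j\mathcal E(F_j)\le t_j\mathcal E(F_j).$$

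By (13), these terms also sum to at most $R/4$. Averaging (14) over the nodes and summing over $j$ gives

$$R\le2\langle\varphi(F),1\rangle\le2D.\tag{15}$$

### D. Few Nodes Are Excluded

Write

$$\zeta_j:=v_j-P^{t_j}F=(I-P^{4t_j})v_j-\sum_{j'\le j}P^{t_j}\Delta_{j'}.$$

The first term has squared norm at most $4t_j\mathcal E(v_j)$. Balance and the bound $\mu t_j(1-\mu)^{2t_j}\le1$ give

$$\|P^{t_j}\Delta_{j'}\|^2\le K2^{-(j-j')}\|\Delta_{j'}\|^2.$$

By (13) and Young's inequality, $\sum_j\|\zeta_j\|^2\le CR$. Now

$$\Lambda:=\max_jv_j^*\le F^*+\Big(\sum_j(\zeta_j^*)^2\Big)^{1/2},$$

so Stein's inequality gives $\|\Lambda\|^2\le CR$. Since $\|Q\Lambda\|\le b\|\Lambda\|$, Chebyshev's inequality and (15) yield

$$\pi\Big(\bigcup_jG_j^c\Big)\le16(\delta^{-2}+\beta^2)\|\Lambda\|^2\le C\beta^2D/\delta^2.\tag{16}$$

### E. Comparison with the Octave Count

Perform the construction separately for each of the $\ell$ residue classes. Let $\Omega$ be the intersection of all the sets $G_j$. By (16), $\delta^2\pi(\Omega^c)\le C\beta^2D$.

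Fix $j$, and let $S\subseteq\Omega$ attain $d_j(\Omega)$. If $S$ is balanced at scale $j$, then $\|\Delta_j(S)\|\le\|\Delta_j\|$ by the greedy choice. Otherwise $\|\Delta_j(S)\|^2\le[z_j(S)]_j^2/K$. In either case, (12) gives

$$c_1\gamma^2d_j(\Omega)\le\|\Delta_j\|^2+\frac{c_1\gamma^2}{6}\sum_{j'}2^{-|j-j'|}d_{j'}(\Omega).$$

Sum over $j$, and use (15) in each class. The result is $\frac12c_1\gamma^2\mathcal N(\Omega)\le2\ell D$. Hence $\kappa^2\mathcal N(\Omega)\le C\beta^2D$, as required. □

## APPENDIX C
## PROOFS OF LEMMAS IN SECTION 4

### A. Proof of Lemma 4.1

Since $\alpha=\lim_T\langle x(T),1\rangle$, every influence vector is a limit of influence vectors of schedules that are eventually free of delays. It suffices to treat such schedules, so Lemma 3.1(a) applies.

For $j\ge-1$ put $\Pi_{\le j}=\sum_{j'\le j}\Pi_{j'}$ and $M_j=\sup_r\|(I-\Pi_{\le j})h_r\|$. Then $M_j=1$ for large $j$, and $\|h\|\le M_{-1}$. If $\Pi_j=0$, then $M_{j-1}=M_j$.

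Suppose $\Pi_j\ne0$. Fix $r$, put $\theta=1-\lambda_j/4$, and define

$$|v|_\theta^2=(1-\theta^2)\sum_{s\ge0}\theta^{2s}\|v_{r+s}\|^2.$$

By (5), $0\le g_r\le h_r$ and $\theta^{\bar\tau}\ge1/2$, one has $|e|_\theta\le2\kappa|h|_\theta$. For an eigenvalue $\mu>\lambda_j/2$,

$$\sum_{s\ge1}\mu(1-\mu)^{s-1}\theta^{-s}=\frac{\mu}{\mu-\lambda_j/4}\le2.$$

Young's inequality applied to (6) in each eigenspace gives $|\Pi_{\le j}h|_\theta\le2|e|_\theta$. Thus $|h|_\theta\le M_j+4\kappa|h|_\theta$, and so $|h|_\theta\le2M_j$.

Using (6) again, with $1-\lambda_j/2\le\theta^2$ and the Cauchy–Schwarz inequality,

$$\|\Pi_jh_r\|\le\lambda_j\sum_{s\ge1}\theta^{2(s-1)}\|e_{r+s}\|\le C|e|_\theta\le C\kappa M_j.$$

Orthogonality gives $M_{j-1}^2\le(1+C\kappa^2)M_j^2$. Multiplying over the $N$ occupied octaves proves the lemma. □

### B. Proof of Lemma 4.2

The empty set suffices if $\kappa^2N$ is below a constant, so assume $N\ge4$. Choose one eigenvalue from each occupied octave in $(0,b/2]$, and label them $\mu_1>\dots>\mu_q$. Then $q\ge N-2\ge N/2$, and $\mu_j/\mu_{j'}\le2^{1-(j-j')}$ for $j\ge j'$. Put

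$$t_j=\bar\tau+\lceil1/\mu_j\rceil\le2/\mu_j,\qquad T_j=t_1+\dots+t_j\le8/\mu_j.$$

*Two ways to run a stage.* Let $B_j^-=P^{t_j}$. Let $B_j^+$ be the stochastic matrix describing $t_j$ steps of (1) with all delays equal to $\min\{k,\bar\tau\}$. Since $Q=bI-L$, the matrix $B_j^+$ multiplies an eigenvector of eigenvalue $\mu\le b/2$ by $y(t_j)$, where

$$y(k)=1\quad(k\le0),\qquad y(k+1)=(1-b)y(k)+(b-\mu)y(k-\bar\tau).$$

The sequence $y$ is nonincreasing, by induction on its differences. Moreover,

$$y(t)-(1-\mu)^t=(b-\mu)\sum_{k=0}^{t-1}(1-\mu)^{t-1-k}\big(y(k-\bar\tau)-y(k)\big)\ge0.\tag{17}$$

The unweighted sum of the differences in (17) is $\sum_{k=t-\bar\tau}^{t-1}(1-y(k))$. At $t=\lceil1/\mu\rceil$ this gives $y(t)-e^{-1}\le\kappa(1-y(t))$, so $y(t)\le0.7$. Applying (17) with $\mu=\mu_j$ and $t=t_j$ then gives

$$y(t_j)-(1-\mu_j)^{t_j}\ge\frac b2(1-\mu_j)^{t_j}\cdot0.3\,\bar\tau\ge c\kappa.\tag{18}$$

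*A random target.* Take independent centered Gaussian vectors $\phi_j$ in the eigenspaces of the $\mu_j$, with variance one at every node. Let $\rho_j$ be the covariance matrix of $\phi_j$. Each row of $\rho_j$ is an eigenvector with eigenvalue $\mu_j$.

Choose $Y_q$ uniformly from $V$. For $j=q,\dots,1$, put $\sigma_j=\operatorname{sign}\phi_j(Y_j)$ and draw $Y_{j-1}$ from row $Y_j$ of $B_j^{\sigma_j}$.

Each $\sigma_j$ is a fair sign, independent of the nodes and signs generated before it. Given all the nodes and signs, the $\phi_j$ are independent, and $\phi_j$ is conditioned only on its sign at $Y_j$. Thus $\phi_j(Y_0)$ has conditional variance at most one and conditional mean $c_0\xi_j$. Here $c_0$ is the mean absolute value of a standard Gaussian, and

$$\xi_j=\sigma_j\rho_j(Y_j,Y_0).$$

Condition instead on the nodes and signs generated before $\sigma_j$. The mean of $\xi_j$ is then half the left side of (18), times the mean multipliers of stages $j-1,\dots,1$ at $\mu_j$. This is a deterministic number. By (17) and (18), it is at least $c\kappa(1-\mu_j)^{T_{j-1}}\ge c\kappa$.

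Let $j>j'$. Since $\rho_j$ is a Gram matrix of unit vectors,

$$\mathbb E\big(\rho_j(Y_j,Y_0)-\rho_j(Y_j,Y_{j'})\big)^2\le2-2\,\mathbb E\rho_j(Y_{j'},Y_0)\le2\mu_jT_{j'}\le C2^{-(j-j')}.$$

The variable $\sigma_j\rho_j(Y_j,Y_{j'})$ is determined before $\sigma_{j'}$, so it is uncorrelated with $\xi_{j'}$. Hence $|\operatorname{Cov}(\xi_j,\xi_{j'})|\le C2^{-(j-j')/2}$. For $\Phi=\sum_j\phi_j$ and a universal $c_2>0$, it follows that

$$\mathbb E\Phi(Y_0)\ge2c_2\kappa q,\qquad\operatorname{Var}\Phi(Y_0)\le Cq.$$

Let $S=\{i:\Phi(i)\ge c_2\kappa q\}$. Chebyshev's inequality and the Gaussian tail bound give

$$\mathbb P(Y_0\notin S)\le\frac C{\kappa^2q},\qquad\mathbb E\,\pi(S)\le\exp(-c_2^2\kappa^2q/2).$$

By Markov's inequality, some realization $\phi$ of the Gaussian vectors satisfies both bounds with an extra factor $3$. Fix that realization.

*The schedule.* Start (1) from $x(0)=1_S$. Before step $T_q$, let each link deliver the largest value in its admissible window. Afterwards use no delays. This defines a deterministic schedule.

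With $T_0=0$, monotonicity of (1) gives

$$x(T_j)\ge\max\{B_j^+x(T_{j-1}),\,B_j^-x(T_{j-1})\}.$$

Therefore $\langle h,1_S\rangle=\langle x(T_q),1\rangle\ge\mathbb P(Y_0\in S\mid\phi)$, which proves the lemma. □
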